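# Representation Capacity Is Independent of the Task: A Proof of the Unified Scaling Law for Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that a model with $N$ compressed parameters performs like a dense model with $\rho N$ parameters, where the capacity $\rho$ belongs to the number format. We prove this in the power-law random feature model, with the exact leading constant, for every format whose Gaussian mean-squared error (GMSE) stays below one. No convexity or product structure is needed. A single $\rho$ serves all tasks and governs both approximation and estimation error. It equals one minus the GMSE of the format *measured through the features*, and it converges to a constant for the usual quantized and sparse formats. When activations carry noise, $\rho$ is one minus the ordinary GMSE, and the capacities of weight and activation compression multiply. Without that noise both simplifications can fail, but task independence still holds for compressed weights.

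## 1 Introduction

Scaling laws [1, 2] forecast the loss of a model from its parameter count $N$ and sample size $D$. Large models are increasingly stored in sparse or low-precision form, so a forecast must also account for the format. Building on [3, 4, 5], Panferov et al. [6] fitted the law

$$\mathrm{Loss}(N,D)\approx A\,(\rho(R)N)^{-\alpha}+BD^{-\beta}+E \tag{1}$$

across many representations $R$. They proposed that the capacity $\rho(R)$ is independent of the task and model, is determined by the error of $R$ on Gaussian data, and is multiplicative when compressions are combined. Their evidence is experimental: their theorem bounds gradient norms and does not yield (1).

It is not clear why any such law should hold. A quantized model chooses among exponentially many isolated directions, and its best loss is the ground-state energy of a spin glass. One might expect the cost of this restriction to change from task to task.

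**Contributions.** We answer two questions for empirical risk minimizers in the standard solvable model of scaling laws.

**Q1: Is a compressed model equivalent to a smaller dense one?** Yes. For every task, the excess risk at width $N$ is asymptotic to that of the dense model of width $\rho N$. If $H$ is the feature covariance, then

$$\rho=1-\mathbb E\,\mathrm{GMSE}(H^{1/2}R),$$

an expression that does not involve the labels (Theorem 2). For block formats, $\rho$ converges as $N\to\infty$ (Theorem 3).

**Q2: Does the ordinary GMSE determine capacity, and does capacity factorize?** With any fixed amount of activation noise, $\rho=1-\mathrm{GMSE}(R)+o(1)$, and weight and activation capacities multiply. Without noise, the GMSE gives only an upper bound and can rank formats incorrectly. Activation compression then changes the scaling exponent (Theorems 4 and 5).

**Practical Implications.** In this model, one experiment with random labels ranks weight formats for all tasks on the same inputs. The best format at a given memory budget is also the same for all of them.

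## 2 Preliminaries

**Scaling Laws.** We use the power-law random feature model [7, 8, 9], with optional activation noise. Fix $a>1$ and $\tau\ge0$, and put $\lambda_j=j^{-a}$. Draw independent $g_1,g_2,\ldots\sim\mathcal N(0,I_N)$ and freeze them. A sample consists of activations and a label,

$$h=\sum_{j\ge1}\sqrt{\lambda_j}\,z_jg_j+\sqrt\tau\,\zeta,\qquad y=\sum_{j\ge1}f_jz_j+\sigma\omega,$$

where $z_j$, $\omega$ and the coordinates of $\zeta\in\mathbb R^N$ are independent standard normals. A *task* is a deterministic pair $f\in\ell^2\setminus\{0\}$, $\sigma\ge0$. The feature covariance and the excess risk of the predictor $w\cdot h$ are

$$H=\tau I+\sum_{j\ge1}\lambda_jg_jg_j^\top,\qquad \mathcal E(w)=\sum_{j\ge1}\big(\sqrt{\lambda_j}\,g_j\cdot w-f_j\big)^2+\tau|w|^2 .$$

Finite width is known to act on a dense model like a ridge penalty [10, 9]. Define

$$\mathcal L_f(\kappa)=\sum_{j\ge1}\frac{\kappa f_j^2}{\lambda_j+\kappa},\qquad \mathrm{df}(\kappa)=\frac\tau\kappa+\sum_{j\ge1}\frac{\lambda_j}{\lambda_j+\kappa},$$

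and let $\kappa(n)$ solve $\mathrm{df}(\kappa)=n$. The dense law, which our proof also recovers, is

$$\mathrm{Dense}(n,D)=\mathcal L_f(\kappa(n))+\frac{\sigma^2n}{D}.$$

Comparing sums with integrals gives, with $c_a=(\pi/a)/\sin(\pi/a)$,

$$\kappa(n)\sim\tau/n\quad(\tau>0),\qquad \kappa(n)\sim(c_a/n)^a\quad(\tau=0). \tag{2}$$

A *power-law task* has $f_j^2=j^{-b}$ with $1<b<a+1$. For such a task, $\mathcal L_f(\kappa)$ is asymptotic to a constant times $\kappa^{(b-1)/a}$. Hence $\mathcal L_f(\kappa(n))\sim An^{-\alpha}$, where $\alpha=b-1$ if $\tau=0$ and $\alpha=(b-1)/a$ if $\tau>0$.

**Compressed Representations.** A *representation* is a closed set $R\subseteq\mathbb R^N$ that contains a nonzero vector and is invariant under multiplication by real scalars. The scalar is the usual scale factor. This covers integer and floating-point grids, vector quantizers, group-wise scales, sparsity, and their hybrids. With $\mathcal C=R\cap S^{N-1}$ and $g\sim\mathcal N(0,I_N)$, set

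$$\mathrm{GMSE}(R)=\tfrac1N\mathbb E\,\mathrm{dist}(g,R)^2,\qquad \gamma(R)=1-\mathrm{GMSE}(R)=\tfrac1N\mathbb E\max_{x\in\mathcal C}(g\cdot x)^2 .$$

**Prior Scaling Laws.** Capacity is a constant factor, so estimates that hold up to constants cannot identify it. The table compares the closest results.

| Work | Compression covered | Type of result |
|---|---|---|
| Panferov et al. [6] | Many practical formats | Empirical fit |
| Zhang et al. [11] | Unbiased rounding in SGD | Bounds up to constants |
| Wang and Mahoney [12] | Stochastically rounded features | Matching bounds up to constants |
| Harbuzova et al. [13] | Random Gaussian codebooks | Achievable quadratic distortion |
| This paper | Arbitrary weight formats | Exact equivalence with a dense model |

**Our Approach.** We compare tasks with each other without solving any of them. Let $g_0\sim\mathcal N(0,I_N)$ be independent of the features. For $m\ge0$, define

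$$H_m=\tau I+\sum_{j>m}\lambda_jg_jg_j^\top,\qquad K_m=\min_{x\in\mathcal C}\frac{x^\top H_mx}{(g_0\cdot x)^2}.$$

The variables $K_m$ decrease with $m$ and do not involve the task.

Limits are taken as $N\to\infty$ with $a$ and $\tau$ fixed. "Whp" means with probability tending to one, and $o_P$, $O_P$ denote orders in probability.

## 3 Theoretical Analysis

The starting point is an inequality that holds at every width.

**Theorem 1 (Task comparison).** *For every representation $R$, every $f\neq0$ and every $\kappa>0$,*

$$\mathbb P(K_0\le\kappa)\ \le\ \mathbb P\Big(\min_{w\in R}\mathcal E(w)\le\mathcal L_f(\kappa)\Big)\ \le\ \mathbb P(K_1\le\kappa).$$

To obtain a scaling law we need one assumption on the sequence of formats $R_N\subseteq\mathbb R^N$.

**Assumption 1 (Non-degenerate format).** There is $\gamma_0>0$ with $\gamma(R_N)\ge\gamma_0$ for all large $N$.

**Theorem 2 (Unified scaling law).** *Let Assumption 1 hold, and define*

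$$\rho_N=1-\mathbb E\,\mathrm{GMSE}(H^{1/2}R_N). \tag{3}$$

*Then $\liminf\rho_N>0$. Take any task, which may vary with $N$. Let $\hat w$ minimize over $R_N$ the squared error on $D$ independent samples, where $D/N\to\infty$. Then*

$$\mathcal E(\hat w)=(1+o_P(1))\;\mathrm{Dense}(\rho_NN,\,D).$$

*The same holds for the population minimizer, with $D=\infty$.*

**Discussion.** For $R_N=\mathbb R^N$, formula (3) gives $\rho_N=1$. Theorem 2 therefore says that the compressed model and a dense model of width $\lfloor\rho_NN\rfloor$ have asymptotically equal excess risk. The target needs no smoothness or prior distribution.

The mechanism is a symmetry. Reaching a given loss means finding a direction in $R$ on which a certain quadratic form is non-positive. This form is a rank-one perturbation of the input covariance. Its eigenvectors do not matter, because the features are rotation invariant. Its positive eigenvalues are confined by interlacing. The task therefore enters essentially through its one negative eigenvalue, $-\kappa$.

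The main difficulty is to show $K_0\approx K_1$. The top eigenvalue is $N^a$ times the $N$-th one, so a discrete format must meet the leading constraints to polynomial precision. We show that every non-degenerate format has enough near-optimal points to do so. All proofs are in the appendix.

## 4 Findings

### 4.1 Finding 1: Block Formats Have a Constant Capacity

Practical formats allow codewords to be concatenated.

**Assumption 2 (Block format).** The width ranges over the multiples of a fixed integer. We have $R_N=\mathbb R\cdot\mathcal A_N$ for nonempty sets satisfying $\mathcal A_N\times\mathcal A_{N'}\subseteq\mathcal A_{N+N'}$. For some $C$ and all large $N$, each line through the origin in $R_N$ contains a point of $\mathcal A_N$ with norm in $[N^{-C},N^C]$.

This holds for finite scalar and vector alphabets, with a global scale or with real group-wise scales. It also holds for N:M and fixed-fraction sparsity, with or without quantization.

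**Theorem 3.** *If $\tau=0$ and Assumptions 1 and 2 hold, then $\rho_N$ converges to a number $\rho(R)\in(0,1]$.*

On every power-law task, such a format therefore satisfies

$$\mathrm{Loss}(N,D)=\sigma^2+(1+o_P(1))\Big[A\,(\rho(R)N)^{-\alpha}+\frac{\sigma^2\rho(R)N}{D}\Big],$$

with the same $A$ and $\alpha$ as the dense model.

### 4.2 Finding 2: Activation Noise Makes the Gaussian MSE Exact

**Theorem 4.** *Let Assumption 1 hold.*

*(a) If $\tau>0$, then $\rho_N=1-\mathrm{GMSE}(R_N)+o(1)$.*

*(b) If $\tau=0$, then $\rho_N\le1-\mathrm{GMSE}(R_N)+o(1)$, with equality for subspaces.*

*(c) If $\tau=0$ and $R_N$ is a union of at most $2^{PN}$ lines, for a fixed bit-width $P$, then $\rho_N\le(P\ln4)/a+o(1)$.*

In case (a), capacity is fully intrinsic: it depends on neither the task, the exponent $a$, nor the noise level. By (c), the capacity of a fixed-precision format must depend on $a$ when $\tau=0$.

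### 4.3 Finding 3: Weight and Activation Capacities Multiply

Let $R'$ be a second representation, with a measurable nearest-point map $\Pi$. We compress activations to $\hat h=U^\top\Pi(Uh)$, where $U$ is a Haar orthogonal matrix drawn afresh for each sample. Write $\Lambda=\sum_j\lambda_j$.

**Theorem 5.** *Suppose $\gamma(R_N)\to\gamma>0$, $\gamma(R'_N)\to\gamma'>0$, and $\tau+(1-\gamma')\Lambda>0$. On a power-law task, the least population excess risk of $w\cdot\hat h$ over $w\in R_N$ is*

$$(1+o_P(1))\;\mathcal L_f\Big(\frac{\tau+(1-\gamma')\Lambda}{\gamma\gamma'N}\Big).$$

For $\tau>0$, this is the dense law at capacity

$$\rho(R,R')=\rho(R)\,\rho_{\rm act}(R'),\qquad \rho(R)=\gamma,\qquad\rho_{\rm act}(R')=\frac{\gamma'}{1+(1-\gamma')\Lambda/\tau}.$$

Each factor is the capacity of the corresponding compression used alone, as proposed in [4, 6]. For $\tau=0$ and $\gamma'<1$, the exponent falls from $b-1$ to $(b-1)/a$, so no constant capacity describes the model.

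The product rule can fail for two compressions of the same tensor, even when $\tau>0$. Sign weights have capacity $2/\pi\approx0.64$. Half-sparse sign weights have the larger capacity $8\varphi(z)^2\approx0.81$, where $\varphi$ is the normal density and $z$ its upper quartile.

## 5 Applications

### 5.1 Application 1: Ranking Formats with Random Labels

Formula (3) is a fitting problem with Gaussian targets, and Theorem 2 shows that it ranks formats correctly for every task. The factor $H^{1/2}$ cannot be omitted.

For example, take $\tau=0$ and $a=3$. Sign weights have GMSE $1-2/\pi\approx0.36$ and capacity at most $(\ln4)/3<0.47$. Keeping a fixed half of the weights in full precision has the worse GMSE $0.5$, yet the larger capacity $0.5$.

### 5.2 Application 2: Choosing a Format under a Memory Budget

Suppose formats $R$ and $R'$ use $P$ and $P'$ bits per weight, and $\rho(R)/P>\rho(R')/P'$. By Theorem 2, an $R'$-model of width $N$ is matched by an $R$-model of width $N\rho(R')/\rho(R)$, which uses less memory. This holds for every task and every sample size $D\gg N$.

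## 6 Related Work

Effective parameter counts were fitted for sparsity in [3], for precision in [4], and across formats in [5, 6]. Rigorous laws for low-precision SGD appear in [11, 12]. They treat rounding as unbiased noise and follow the training dynamics. We impose the format as a hard constraint and study minimizers.

Special formats were already known to act like a ridge penalty or a subspace. These include dense random features [10] and, for random intersection problems, convex cones [14]. For random Gaussian codebooks, Harbuzova, Ordentlich and Polyanskiy [13] achieve a distortion of ridge form whose parameter does not depend on the vector being quantized. This is the closest precedent for Theorem 1, which shows that the ridge form is forced for every format.

Limiting free energies were recently determined for Hopfield models [15, 16] and for orthogonally invariant Ising models with compactly supported spectrum [17]. Theorem 3 gives no variational formula, but it covers general block alphabets and a diverging condition number.

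Our proofs borrow Gordon's comparison theorem [18] and Neeman's noise stability inequality [19]. The proof of Theorem 3 adapts Guerra–Toninelli interpolation [20], one constraint at a time as in [21], and uses Panchenko's perturbation and synchronization methods [22, 23, 24].

## 7 Discussion and Limitations

Of the three proposals in [6], task independence is the most robust: it holds for every non-degenerate weight format, with or without activation noise. The other two require further conditions.

These results concern squared loss and frozen Gaussian features, and they do not establish (1) for Transformers. They describe global minimizers, which an efficient optimizer may fail to find. The data term is that of unregularized least squares with $D\gg N$, rather than $BD^{-\beta}$. Theorem 5 concerns population risk and uses a fresh rotation for each sample. We give no convergence rates.

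## Appendix Roadmap

- **Appendix A** proves Theorem 1.
- **Appendix B** proves Theorem 2 and the concentration result behind it.
- **Appendix C** proves Theorem 3 and its two supporting lemmas.
- **Appendix D** proves Theorems 4 and 5.

We freely use Gaussian concentration, the Poincaré inequality, Sudakov minoration, and the standard singular value bounds for Gaussian matrices. The Gaussian width of a set $S$ is $\mathrm w(S)=\mathbb E\max_{x\in S}g\cdot x$.

## A Comparing Tasks

**Proof of Theorem 1.** We prove a slightly more general statement. Set $\lambda_0=0$. For nonzero $v\in\ell^2(\{0,1,\ldots\})$, let $g(v)=\sum_{j\ge0}v_jg_j$ and

$$\mathcal M(v)=\max_{w\in R}\big[2g(v)\cdot w-w^\top Hw\big]=\max_{x\in\mathcal C}\frac{(g(v)\cdot x)^2}{x^\top Hx},\qquad G_v(\kappa)=\sum_{j\ge0}\frac{v_j^2}{\lambda_j+\kappa}.$$

We claim that

$$\mathbb P(K_0\le\kappa)\le\mathbb P\big(\mathcal M(v)\ge G_v(\kappa)\big)\le\mathbb P(K_1\le\kappa). \tag{4}$$

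The theorem is the case $v_0=0$, $v_j=\sqrt{\lambda_j}f_j$. Indeed, then $\min_R\mathcal E=\|f\|^2-\mathcal M(v)$ and $\mathcal L_f(\kappa)=\|f\|^2-G_v(\kappa)$.

Consider the trace-class operator $B=\mathrm{diag}(\lambda)-vv^\top/G_v(\kappa)$. The vector $u_j=v_j/(\lambda_j+\kappa)$ satisfies $v\cdot u=G_v(\kappa)$, so $Bu=-\kappa u$. The quadratic form of $B$ is at most that of $\mathrm{diag}(\lambda)$, with equality on $v^\perp$. By the min–max principle, $-\kappa$ is the only negative eigenvalue and it is simple. The positive eigenvalues satisfy

$$\lambda_{k+1}\le\mu_k\le\lambda_k\qquad(k\ge1).$$

Let $u^0,u^1,\ldots$ be orthonormal eigenvectors for $-\kappa,\mu_1,\ldots$. The vectors $g'_k=g(u^k)$ are independent standard Gaussians. The matrices $\sum_{i,j\le J}B_{ij}g_ig_j^\top$ converge in $L^1$ as $J\to\infty$. Computing their limit from the definition of $B$, and again from its spectral decomposition, gives almost surely

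$$H-\frac{g(v)g(v)^\top}{G_v(\kappa)}=\tau I+\sum_{k\ge1}\mu_kg'_kg_k'^\top-\kappa\,g'_0g_0'^\top .$$

So $\mathcal M(v)\ge G_v(\kappa)$ exactly when some $x\in\mathcal C$ satisfies

$$\tau+\sum_{k\ge1}\mu_k(g'_k\cdot x)^2\le\kappa(g'_0\cdot x)^2 .$$

Replacing $\mu_k$ by $\lambda_k$ shrinks this event to one of probability $\mathbb P(K_0\le\kappa)$. Replacing $\mu_k$ by $\lambda_{k+1}$ enlarges it to one of probability $\mathbb P(K_1\le\kappa)$. ∎

## B The Unified Law

Put $T=\tau+N^{1-a}$. There are $c_0,C_0>0$, depending only on $a$, such that for each fixed $s>0$, whp

$$\tau I+\sum_{j>N}\lambda_jg_jg_j^\top\succeq c_0T\,I,\qquad\Big\|\sum_{j>sN}\lambda_jg_jg_j^\top\Big\|\le C_0(s^{-a}+s^{1-a})N^{1-a}. \tag{5}$$

For the first bound, the matrix with rows $g_j$, $N<j\le5N$, has least singular value at least $\sqrt N/2$ whp. For the second, split the indices into dyadic blocks. A block of $r$ rows has squared norm $O(r+N)$, except with probability $e^{-(r+N)/2}$.

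**Proposition 6.** *Let Assumption 1 hold, and let $\kappa_N$ be a median of $K_0$. Then $\kappa_N\asymp T/N$, and both $K_0/\kappa_N$ and $K_1/\kappa_N$ tend to one in probability. Moreover, for every $\eta>0$ there is $\varepsilon\in(0,1)$ such that $K_{\varepsilon N}\ge(1-\eta)\kappa_N$ whp.*

We first deduce the main theorem from this proposition.

### B.1 Proof of Theorem 2

By (4) and Proposition 6, there is a sequence $\eta_N\to0$ such that whp

$$G_v\big((1+\eta_N)\kappa_N\big)\le\mathcal M(v)\le G_v\big((1-\eta_N)\kappa_N\big). \tag{6}$$

The probability bound is uniform in $v$. Hence (6) also holds for random $v$ independent of $(g_j)_{j\ge0}$. Multiplying $\kappa$ by $1+o(1)$ multiplies $\mathrm{df}(\kappa)$ and $\mathcal L_f(\kappa)$ by $1+o(1)$, uniformly in $f$. By (2), $\mathrm{df}(\kappa_N)\asymp N$.

**Identifying the capacity.** Take $v_0=\sqrt\tau$ and $v_j=\sqrt{\lambda_j}\xi_j$, with independent standard normals $\xi_j$. Given the features, $g(v)$ has law $\mathcal N(0,H)$. So $g(v)=H^{1/2}\tilde g$ for a standard Gaussian $\tilde g$ independent of $H$, and

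$$\mathcal M(v)=|\tilde g|^2-\mathrm{dist}(\tilde g,H^{1/2}R)^2 .$$

Thus $\mathbb E\mathcal M(v)=N\rho_N$, and $\mathcal M(v)/N$ is uniformly integrable. On the other hand, $G_v(\kappa)$ has mean $\mathrm{df}(\kappa)$ and variance at most $2\,\mathrm{df}(\kappa)$. So (6) gives

$$N\rho_N=\mathrm{df}(\kappa_N)+o(N). \tag{7}$$

It follows that $\liminf\rho_N>0$ and, by (2), that $\kappa_N\sim\kappa(\rho_NN)$. Applying (6) with $v_0=0$ and $v_j=\sqrt{\lambda_j}f_j$ proves the case $D=\infty$.

**Reducing the empirical risk.** Write

$$n=\rho_NN,\qquad\mathcal L=\mathcal L_f(\kappa(n)),\qquad t=\sigma/\sqrt D,\qquad\Delta=\mathcal L+t^2N .$$

Since $n\asymp N$, it suffices to show $\mathcal E(\hat w)=\mathcal L+t^2n+o_P(\Delta)$.

Define the residual $r(w)=\big((\sqrt{\lambda_j}g_j\cdot w-f_j)_j,\ \sqrt\tau w\big)$, so that $|r(w)|^2=\mathcal E(w)$. Given the features, all residuals lie in one subspace of dimension at most $N+1$. Let $X_i=(z^i,\zeta^i)$ be the Gaussian input of sample $i$, and let $\omega\in\mathbb R^D$ collect the label noises. Up to a term independent of $w$, the empirical risk is

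$$\hat F(w)=\frac1D\sum_i\langle X_i,r(w)\rangle^2-\frac{2\sigma|\omega|}{D}\langle\Xi,r(w)\rangle,\qquad\Xi=\sum_i\frac{\omega_i}{|\omega|}X_i .$$

The coordinates of $\Xi$ are independent standard normals, independent of the features. We may therefore write $\Xi=(\xi,g_0)$. Define

$$F_s(w)=\mathcal E(w)-2s\langle\Xi,r(w)\rangle .$$

On the residual subspace, the sample covariance of the $X_i$ is $I+o_P(1)$ in operator norm, because $D/N\to\infty$. The projection of $\Xi$ onto that subspace has squared norm at most $2N$ whp. Also $|\omega|/\sqrt D\to1$ in probability. Hence, whp and uniformly in $w$,

$$|\hat F(w)-F_t(w)|\le o_P(1)\big(\mathcal E(w)+t^2N\big),\qquad F_t(w)\ge\tfrac12\mathcal E(w)-4t^2N. \tag{8}$$

**Computing the minimum.** With $v_0=s\sqrt\tau$ and $v_j=\sqrt{\lambda_j}(f_j+s\xi_j)$, we have

$$\min_RF_s=\|f\|^2+2s\langle\xi,f\rangle-\mathcal M(v).$$

Replacing $\mathcal M(v)$ by $G_v(\kappa)$ turns the right side into

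$$\mathcal L_f(\kappa)+2s\sum_j\frac{\kappa f_j\xi_j}{\lambda_j+\kappa}-s^2\Big(\frac\tau\kappa+\sum_j\frac{\lambda_j\xi_j^2}{\lambda_j+\kappa}\Big).$$

The middle term is centered, with variance at most $4s^2\mathcal L_f(\kappa)$. Since $t\sqrt{\mathcal L}\le\Delta/\sqrt N$, (6) and (7) give, for each fixed $u>0$,

$$\min_RF_{ut}=\mathcal L-u^2t^2n+o_P(\Delta). \tag{9}$$

**Recovering the test risk.** By (8) and (9), both a minimizer of $F_t$ and $\hat w$ have excess risk $O_P(\Delta)$. Using (8) again gives $F_t(\hat w)=\mathcal L-t^2n+o_P(\Delta)$.

Let $Y=t\langle\Xi,r(\hat w)\rangle$. Since $F_t(\hat w)-2(u-1)Y=F_{ut}(\hat w)\ge\min_RF_{ut}$, we obtain

$$2(u-1)Y\le(u^2-1)t^2n+o_P(\Delta).$$

Letting $u\to1$ from each side shows that $Y=t^2n+o_P(\Delta)$. Therefore

$$\mathcal E(\hat w)=F_t(\hat w)+2Y=\mathcal L+t^2n+o_P(\Delta).\qquad∎$$

### B.2 Proof of Proposition 6

The first lemma shows that a large set can meet the leading constraints almost exactly.

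**Lemma 7.** *For every $c\in(0,1)$ there is $\varepsilon_0\in(0,1)$ with the following property. Let $S\subseteq S^{N-1}$ be compact with $\mathrm w(S)\ge c\sqrt N$. Suppose $u\cdot x\ge c$ on $S$ for some unit vector $u$. Then for fixed $\varepsilon\le\varepsilon_0$, whp uniformly in $S$, some $x\in S$ satisfies*

$$\sum_{1\le j\le\varepsilon N}\lambda_j(g_j\cdot x)^2\le\varepsilon N^{1-a}. \tag{10}$$

*Proof.* Let $\mathcal N$ be a maximal $(c/2)$-separated subset of $S$. Then $c\sqrt N\le\frac c2\sqrt N+\sqrt{2\ln|\mathcal N|}$, so $\ln|\mathcal N|\ge c^2N/8$.

Join two points of $\mathcal N$ when their inner product is negative. A clique $x_1,\ldots,x_k$ with $k\ge2$ satisfies $(kc)^2\le|\sum x_i|^2<k$. So there is no clique of size $k=\lceil c^{-2}\rceil$. By the Erdős–Szekeres bound, every graph on $l^{k-1}$ vertices has a $k$-clique or an independent set of size $l$. Thus $\mathcal N$ has an exponentially large subset $\mathcal N'$ whose inner products are all non-negative. Sudakov minoration gives $\mathrm w(\mathcal N')\ge2c_1\sqrt N$ for large $N$, with $c_1=c_1(c)>0$.

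We now use Neeman's theorem [19, Theorem 1.4]. It states that if standard Gaussian vectors $X_i\in\mathbb R^m$ have joint covariance $Q\otimes I_m$, with all $Q_{ii'}\ge0$, then parallel half-spaces maximize $\mathbb P(X_i\in A_i\text{ for all }i)$ among sets $A_i$ of prescribed Gaussian measures.

Take $m=\lfloor\varepsilon N\rfloor$, the vectors $X_x=(g_j\cdot x)_{1\le j\le m}$ for $x\in\mathcal N'$, and the box

$$\mathcal B=\prod_{j=1}^m\big[-(j/N)^{a/2},\,(j/N)^{a/2}\big].$$

Its Gaussian measure is at least $3^{-m}(m/eN)^{am/2}$. For small $\varepsilon_0$ this exceeds $e^{-c_1^2N/2}$, and hence exceeds the normal tail probability at $c_1\sqrt N$. Applying the theorem to the complement of $\mathcal B$, and then Gaussian concentration, gives

$$\mathbb P(X_x\notin\mathcal B\text{ for all }x\in\mathcal N')\le\mathbb P\Big(\max_{x\in\mathcal N'}g\cdot x\le c_1\sqrt N\Big)\le e^{-c_1^2N/2}.$$

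If $X_x\in\mathcal B$, each term in (10) is at most $N^{-a}$. ∎

The second lemma shows that near-optimal points always form such a set.

**Lemma 8.** *For $c\in(0,1)$ and $\eta\in(0,1/2)$ there is $\varepsilon_1(c,\eta)\in(0,1)$ with the following property. Let $\psi:\mathcal C\to[1,\infty)$ be continuous and deterministic. Put $Z(g)=\max_{x\in\mathcal C}g\cdot x/\psi(x)$, and suppose $\bar Z=\mathbb EZ(g)\ge c\sqrt N$. Then for fixed $\varepsilon\le\varepsilon_1$, whp uniformly in $\mathcal C$ and $\psi$, some point of*

$$S=\{x\in\mathcal C:\ g_0\cdot x/\psi(x)\ge(1-\eta^2)\bar Z\}$$

*satisfies (10).*

*Proof.* Let $g'$ be an independent copy of $g_0$. The vectors

$$g^+=\sqrt{1-\eta^2}\,g_0+\eta g',\qquad g^-=-\eta g_0+\sqrt{1-\eta^2}\,g'$$

are independent standard Gaussians. Let $x^*$ be a maximizer for $Z(g^+)$, chosen as a function of $g^+$. Then $g^-\cdot x^*$ is standard normal. Also $Z(g^+)=\bar Z+O_P(1)$, since $Z$ is 1-Lipschitz. Inverting the rotation gives

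$$\frac{g_0\cdot x^*}{\psi(x^*)}=\sqrt{1-\eta^2}\,\bar Z+O_P(1),\qquad g'\cdot x^*\ge\eta\bar Z-O_P(1).$$

So whp $x^*\in S$ and $\max_{x\in S}g'\cdot x\ge\frac34\eta c\sqrt N$.

The set $S$ depends only on $g_0$. Given $g_0$, the last maximum has mean $\mathrm w(S)$ and variance at most one. Hence $\mathrm w(S)\ge\eta c\sqrt N/2$ whp. Moreover $|g_0|\le2\sqrt N$ whp, and then $u=g_0/|g_0|$ satisfies $u\cdot x\ge3c/8$ on $S$. Apply Lemma 7 conditionally on $g_0$, with constant $\eta c/2$. ∎

**The scale of $K_0$.** We have $\mathrm w(\mathcal C)^2\ge\gamma_0N-1$. Apply Lemma 8 with $\psi\equiv1$, $c=\sqrt{\gamma_0}/2$, $\eta=1/4$ and $\varepsilon=\varepsilon_1$. Together with (5), it gives whp a point $x$ with $g_0\cdot x\ge c\sqrt N/2$ and $x^\top Hx=O(T)$. So $K_0\le C_1T/N$ whp, for a constant $C_1$. Conversely, $K_0\ge c_0T/|g_0|^2$ whp. Thus $\kappa_N\asymp T/N$.

**Concentration without the leading modes.** Now set $c=\frac14\min(1,\sqrt{c_0/C_1})$. Fix $\eta\in(0,1/2)$ and $\varepsilon\le\min(\varepsilon_1(c,\eta),c_0\eta)$, and take

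$$\psi(x)=\max\Big\{1,\ \Big(\frac{x^\top H_{\varepsilon N}\,x}{c_0T}\Big)^{1/2}\Big\}.$$

By (5), whp the second entry attains the maximum for every $x$. In that case $K_{\varepsilon N}=c_0T/Z(g_0)^2$.

As a function of $(g_j)_{j>\varepsilon N}$, each $1/\psi(x)$ is Lipschitz with constant $((\varepsilon N)^{-a}/c_0T)^{1/2}$. So the conditional mean $\bar Z=\mathbb E_{g_0}Z(g_0)$ is Lipschitz with constant $(c_0\varepsilon^a)^{-1/2}$. Apply the Poincaré inequality with finitely many rows and pass to the limit. This shows that $\bar Z$ and $Z(g_0)$ both equal $z_N+O_P(1)$, for a deterministic $z_N$. Since $K_{\varepsilon N}\le K_0\le C_1T/N$ whp, we have $z_N\ge2c\sqrt N$ for large $N$.

**Restoring the leading modes.** Apply Lemma 8 conditionally on $(g_j)_{j>\varepsilon N}$. The resulting point has $x^\top Hx\le(1+\eta)c_0T\psi(x)^2$. Therefore whp

$$(1-o(1))\frac{c_0T}{z_N^2}\le K_{\varepsilon N}\le K_1\le K_0\le(1+o(1))\frac{1+\eta}{(1-\eta^2)^2}\,\frac{c_0T}{z_N^2}.$$

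The median $\kappa_N$ eventually lies in the same interval. As $\eta$ is arbitrary, Proposition 6 follows. ∎

## C Convergence of the Capacity

We compare a wide model with many independent narrow ones. The comparison is the following lemma, proved in Section C.2.

**Lemma 9.** *For all $\eta,\Gamma>0$ there is $n_0$ such that the following holds for $n\ge n_0$ and every $L\ge1$. Let $X\subseteq S^{n-1}$ have at most $e^{\Gamma n}$ points, and identify $(x_1,\ldots,x_L)\in X^L$ with $x=(x_1,\ldots,x_L)/\sqrt L$. Take at most $\Gamma Ln$ weights $\ell_j\in[0,\Gamma]$ and any function $\phi$ on $X^L$. Then*

$$\mathbb E\min_{X^L}\Big[\phi(x)+\sum_j\ell_j(g_j\cdot x)^2\Big]\le\mathbb E\min_{X^L}\Big[\phi(x)+\sum_j\ell_j(g'_j\cdot x_{\iota_j})^2\Big]+\eta Ln.$$

*Here $g_j\sim\mathcal N(0,I_{Ln})$, $g'_j\sim\mathcal N(0,I_n)$, the $\iota_j$ are uniform on $\{1,\ldots,L\}$, and all are independent.*

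### C.1 Proof of Theorem 3

By (2) and (7), it suffices to show that $N^a\kappa_N$ converges. Let $k=\liminf N^a\kappa_N$, which lies in $(0,\infty)$. Fix a small $\eta>0$. Below, the constants in $O(\eta)$ depend only on $a$ and $k$.

Choose $\varepsilon$ from Proposition 6. By (5), choose $M>1$ so that whp the modes $j>MN$ contribute at most $\eta N$ to $N^aH$ in operator norm. Define

$$W_n(x;t)=\sum_{\varepsilon n/2<i\le Mn}(i/n)^{-a}(g_i\cdot x)^2-2t\sqrt n\,g_0\cdot x,$$

for $t\in[t_0,t_1]$, where $t_0=\sqrt{kc_0}$ and $t_1=2(k+1)$. By (5), we can choose $\eta'\in(0,1)$ so that, whp, moving $x$ by at most $3\eta'$ on the sphere changes $W_n$ by at most $\eta n$. The same is true if some terms are dropped from the sum.

**Finding a good block.** Take $n$ along a subsequence with $n^a\kappa_n\to k$, and put $k'=k+\eta$. Whp some unit vector $x\in R_n$ has $g_0\cdot x>0$ and

$$c_0n\le n^a\,x^\top Hx\le k'(g_0\cdot x)^2 .$$

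Then $t=k'\,g_0\cdot x/\sqrt n$ lies in $[t_0,t_1]$ whp, and $W_n(x;t)\le-t^2n/k'$.

Cover $[n^{-C},n^C]$ by $O(\ln n)$ intervals with endpoint ratio $1+\eta'$. Every unit vector of $R_n$ equals $\pm w/|w|$ for a codeword $w\in\mathcal A_n$ whose norm lies in one of them. Group the unit vectors by sign and interval. In each class choose an $\eta'$-net of size at most $(3/\eta')^n$. Also round $t$ to a grid of spacing $\eta$ in $[t_0,t_1]$.

There are $O(\ln n)$ pairs of a net and a grid point. So for one deterministic pair $(X,t)$, the event

$$\min_XW_n(\cdot\,;t)\le\big(-t^2/k'+O(\eta)\big)n$$

has probability at least a constant times $1/\ln n$. By the Poincaré inequality, this minimum has variance $O(n)$. For large $n$ in the subsequence, it follows that

$$\mathbb E\min_XW_n(\cdot\,;t)\le\big(-t^2/k'+O(\eta)\big)n. \tag{11}$$

**Assembling blocks.** Fix such an $n$, large enough for the estimates below. Let $N\to\infty$ and $L=\lfloor N/n\rfloor$. Apply Lemma 9, conditionally on $g_0$, with weights $\ell_j=(j/N)^{-a}$ for $\varepsilon N<j\le MN$ and with $\phi(x)=-2t\sqrt{Ln}\,g_0\cdot x$. The minimum on its right side splits into $L$ block minima with a common distribution.

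Let $j_1<j_2<\cdots$ be the indices assigned to the first block. By Kolmogorov's maximal inequality, with probability $1-O(n^{-1/3})$ uniformly in $L\ge n$,

$$\#\{i:j_i\le uN\}\le(u-\varepsilon)n+O(n^{2/3})\quad\text{for all }u\in[\varepsilon,M].$$

On this event, $j_i/N\ge\varepsilon/2+i/n$ for all $i$. The weights in the block are then dominated, term by term, by those of $W_n$. The complementary event changes the expectation by $o(n)$, as one sees by evaluating at a fixed point of $X$ and using Cauchy–Schwarz. So (11) and Lemma 9 give

$$\mathbb E\min_{X^L}\Big[\sum_{\varepsilon N<j\le MN}\ell_j(g_j\cdot x)^2-2t\sqrt{Ln}\,g_0\cdot x\Big]\le\big(-t^2/k'+O(\eta)\big)Ln .$$

This minimum has variance $O(N)$, so a bound of the same form holds whp.

**Returning to the format.** Pad the minimizer with zeros to length $N$. Concatenate the $L$ underlying codewords, append a fixed codeword of length $N-Ln$ if needed, apply the sign of the class, and normalize. For large $L$, this gives a unit vector $x\in R_N$ within $3\eta'$ of the padded minimizer.

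Moving to this vector, replacing $\sqrt{Ln}$ by $\sqrt N$, and restoring the modes $j>MN$ together cost $O(\eta)N$. Since $t\ge t_0$, for some $k''=k+O(\eta)$ we get whp

$$N^a\,x^\top H_{\varepsilon N}\,x\le2t\sqrt N\,g_0\cdot x-t^2N/k''\le k''(g_0\cdot x)^2 .$$

Hence $N^aK_{\varepsilon N}\le k''$ whp. By the choice of $\varepsilon$, $\limsup N^a\kappa_N\le k''/(1-\eta)$. Let $\eta\to0$. ∎

### C.2 Proof of Lemma 9

A *correlation kernel* on a finite set is a positive semidefinite kernel with unit diagonal. Let $\langle\cdot\rangle$ denote averaging under a possibly random probability measure on that set. Let $Y$ be an independent centered Gaussian field with correlation kernel $Q$, and define

$$\Psi(Q)=\mathbb E\ln\big\langle e^{-\theta Y^2/2}\big\rangle\in[-\theta/2,\,0].$$

We need $\Psi$ to be approximately concave. A perturbation of bounded variance achieves this.

**Lemma 10.** *For all $\theta_*,\delta>0$ and $s\in(0,1)$ there is an integer $r$ with the following property. Let $\nu$ be any probability measure on a finite set, and let $Q,Q'$ be correlation kernels on it. Define*

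$$p=r^4\sum_{1\le i+j\le r}t_{ij}h_{ij},$$

*where $h_{ij}$ is a centered Gaussian field with entrywise covariance $Q^iQ'^j$, each $t_{ij}$ is uniform on $[1,2]$, and all are independent. For the random measure proportional to $e^p\nu$ and every $\theta\in[0,\theta_*]$,*

$$\Psi\big((1-s)Q+sQ'\big)\ge(1-s)\Psi(Q)+s\Psi(Q')-\delta .$$

We also need a smoothness bound. Let $F(y)=\ln\langle e^{-\theta y^2/2}\rangle$ and $\dot Q=Q'-Q$. Gaussian interpolation gives

$$\frac d{ds}\Psi(Q+s\dot Q)=\frac12\sum_{x,x'}\dot Q(x,x')\,\mathbb E\,\partial_x\partial_{x'}F .$$

At $s=0$ this is linear in $\dot Q$. Differentiating again bounds the second derivative by the expected sum of the absolute values of all fourth partial derivatives of $F$.

That sum is bounded by finitely many products of averages of powers of $|y|$, of total degree at most four, under the measure tilted by $e^{-\theta y^2/2}$. The tilt decreases with $|y|$, so it can only lower these averages. The sum is therefore at most a constant times $\langle(1+|y|)^4\rangle$. Hence

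$$\Big|\frac{d^2}{ds^2}\Psi(Q+s\dot Q)\Big|\le C_*, \tag{12}$$

where $C_*$ depends only on $\theta_*$.

**The interpolation.** Set $\beta=3\Gamma/\eta$ and $\theta_*=2\beta\Gamma$. Choose $s\in(0,1)$ with $(C_*+1)s\Gamma\le\beta\eta/3$. Take $r$ from Lemma 10 with $\delta=s^2$. On $X^L$, let $Q_i(x,x')=x_i\cdot x'_i$ and $Q=L^{-1}\sum_iQ_i$.

For either objective $W$ in Lemma 9, the quantity $-\beta^{-1}\ln\sum_xe^{-\beta W(x)}$ lies between $\min W-\eta Ln/3$ and $\min W$. Add to the exponent $L$ independent perturbations from Lemma 10, one for each pair $(Q,Q_i)$. By Jensen's inequality, this increases the expected logarithm by an amount between $0$ and $2Lr^8(r+1)^2$. For $n\ge n_0$, that is at most $\beta\eta Ln/3$.

Now replace the terms $\ell_j(g'_j\cdot x_{\iota_j})^2$ by $\ell_j(g_j\cdot x)^2$, one at a time. A replacement changes the expected logarithm by

$$\Psi(Q)-\frac1L\sum_i\Psi(Q_i),$$

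where $\theta=2\beta\ell_j$ and the measure is the perturbed Gibbs measure with term $j$ omitted. For each $i$, apply Lemma 10 conditionally on all the randomness in this measure except the $i$-th perturbation. Then use (12) and $\sum_i(Q_i-Q)=0$ to obtain

$$(1-s)\Psi(Q)+\frac sL\sum_i\Psi(Q_i)-s^2\le\frac1L\sum_i\Psi\big((1-s)Q+sQ_i\big)\le\Psi(Q)+C_*s^2 .$$

Each replacement thus lowers the expected logarithm by at most $(C_*+1)s$. The total loss is at most $\beta\eta Ln/3$. Adding the three errors proves Lemma 9. ∎

### C.3 Proof of Lemma 10

Suppose that there is a counterexample for every $r$.

**Ghirlanda–Guerra identities.** This step follows [22]. Put $V=r^4$ and $\Phi=\ln\int e^p\,d\nu$. For now, $\mathbb E$ averages only the Gaussian variables. Fix one field $h=h_{ij}$, and regard $\Phi$ as a convex function of its coefficient $t\in[0,3]$. Then

$$\Phi'=V\langle h\rangle,\quad\Phi''=V^2\big\langle(h-\langle h\rangle)^2\big\rangle,\quad0\le\mathbb E\Phi'\le3V^2,\quad\mathrm{Var}\,\Phi\le9(r+1)^2V^2 .$$

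The last two bounds follow from Gaussian integration by parts and the Poincaré inequality. In particular, $\int_1^2\mathbb E\langle(h-\langle h\rangle)^2\rangle\,dt\le3$. For $0<u\le1$, convexity gives

$$|\Phi'(t)-\mathbb E\Phi'(t)|\le\mathbb E\Phi'(t+u)-\mathbb E\Phi'(t-u)+\frac1u\sum_{t'\in\{t-u,\,t,\,t+u\}}|\Phi(t')-\mathbb E\Phi(t')| .$$

Taking $u=V^{-1/2}$ and integrating yields

$$\int_1^2\Delta_{ij}\,dt=O(1/r),\qquad\text{where }\Delta_{ij}=V^{-1}\,\mathbb E\big\langle|h-\mathbb E\langle h\rangle|\big\rangle .$$

For fixed coefficients, the concavity defect is bounded by $\theta_*$. Its mean over the coefficients exceeds $\delta$. We can therefore fix the coefficients, for each large $r$, so that the defect exceeds $\delta/2$ while $\sum2^{-i-j}\Delta_{ij}\to0$.

Sample replicas $x^1,x^2,\ldots$ from the perturbed measure, and let $O_{ll'}=(Q(x^l,x^{l'}),Q'(x^l,x^{l'}))$. Pass to a subsequence along which $\theta$ converges and this array converges in law. The limit of $\theta$ is positive, since the defect does not vanish.

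Let $F$ be a bounded continuous function of the overlaps of the first $l$ replicas. Gaussian integration by parts in $\mathbb E\langle Fh_{ij}(x^1)\rangle-\mathbb E\langle F\rangle\mathbb E\langle h_{ij}\rangle$ shows that the limiting array satisfies

$$l\,\mathbb E\big[F\,\chi(O_{1,l+1})\big]=\mathbb E[F]\,\mathbb E[\chi(O_{12})]+\sum_{l'=2}^l\mathbb E\big[F\,\chi(O_{1l'})\big]$$

for every monomial $\chi$. The identity extends to all bounded measurable $F$ and $\chi$.

**Synchronization.** We use the following results of Panchenko. Suppose two jointly exchangeable positive semidefinite arrays with unit diagonal satisfy these identities. Off the diagonal, both are then non-decreasing Lipschitz functions of their mean, with values in $[0,1]$ [24, Theorem 4]. That theorem is stated for limits of spin overlaps, and its proof uses only the properties just listed. The mean array is a limit in law of overlap arrays of finite Ruelle probability cascades [23, Theorems 2.13 and 2.17].

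Our limiting pair is therefore approximated by pairs built from one cascade and two non-decreasing sequences of overlap values, with diagonal entries kept equal to one.

The functional $\Psi$ is continuous along both limits. To see this, replace $\langle e^{-\theta Y^2/2}\rangle$ by its empirical mean over $l$ replicas. The mean-square error is at most $1/l$, and both logarithms are bounded in $L^2$ by Jensen's inequality. The error in $\Psi$ thus tends to zero uniformly as $l\to\infty$. The approximation is the expectation of a continuous function of $\theta$ and finitely many overlaps.

It remains to prove exact concavity on a fixed cascade.

**Concavity on a cascade.** Let the cascade parameters be $0<m_1<\cdots<m_k<1$, and let the overlap values be $0\le q_0\le\cdots\le q_k\le1$. Set $m_{k+1}=q_{k+1}=1$, which accounts for the remaining variance on the diagonal.

With $Z$ standard normal, the cascade recursion [23, Section 2.3] reads

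$$X_{k+1}(y)=-\frac{\theta y^2}2,\qquad X_{l-1}(y)=\frac1{m_l}\ln\mathbb E\,e^{m_lX_l(y+\sqrt{q_l-q_{l-1}}\,Z)},\qquad\Psi=\mathbb EX_0(\sqrt{q_0}\,Z).$$

All of these integrals are Gaussian. Put $d_{k+1}=1/\theta$, $d_{l-1}=d_l+m_l(q_l-q_{l-1})$, and $c_l=1/m_l-1/m_{l+1}>0$. We obtain an expression of Crisanti–Sommers type,

$$-2\Psi=\frac{q_0}{d_0}+\frac{\ln d_0}{m_1}-\sum_{l=1}^kc_l\ln d_l-\ln d_{k+1},\qquad q_0=1-\frac{d_0}{m_1}+\sum_{l=1}^kc_ld_l+d_{k+1}.$$

Along the segment between two admissible sequences $(q_l)$, each $d_l$ is affine. Writing $u_l=\dot d_l/d_l$ and differentiating twice gives

$$-2\ddot\Psi=\sum_{l=1}^kc_l\Big(u_l-\frac{d_l}{d_0}u_0\Big)^2+u_0^2\Big(\frac1{m_1}-\sum_{l=1}^kc_l\frac{d_l^2}{d_0^2}+\frac{2q_0}{d_0}\Big).$$

This is non-negative, because $0<d_l\le d_0$ and $\sum_lc_l=1/m_1-1$. So $\Psi$ is concave on every cascade, which contradicts the defect $\delta/2$. ∎

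## D Gaussian MSE and Factorization

### D.1 Proof of Theorem 4

Write $\gamma=\gamma(R_N)$.

**Part (a).** Let $x^*$ maximize $g_0\cdot x$ on $\mathcal C$. Then $(g_0\cdot x^*)^2=\gamma N+O_P(\sqrt N)$. For fixed $\varepsilon$,

$$\frac{\tau}{(g_0\cdot x^*)^2}\le K_{\varepsilon N}\le\frac{\tau+\sum_{j>\varepsilon N}\lambda_j(g_j\cdot x^*)^2}{(g_0\cdot x^*)^2}.$$

The sum has mean $\sum_{j>\varepsilon N}\lambda_j\to0$. Proposition 6 now gives $\kappa_N\sim\tau/(\gamma N)$. Conclude by (2) and (7).

**Part (b).** The map $H^{1/2}$ preserves the dimension of a subspace, so subspaces have $\rho_N=\gamma$.

For general $R$, fix $\eta>0$ and choose $\kappa$ with $\mathrm{df}(\kappa)=(\gamma+2\eta)N$. Choose $J$ with $\sum_{j\le J}\lambda_j/(\lambda_j+\kappa)\ge(\gamma+\eta)N$. Let $\mathbf G$ have rows $g_0,\ldots,g_J$, and let $\mathcal V$ be the set of unit vectors in $\mathbb R^{J+1}$ with

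$$v_0=-\Big(\kappa\sum_{j=1}^Jv_j^2/\lambda_j\Big)^{1/2}.$$

If $K_0\le\kappa$, Cauchy–Schwarz and the symmetry of $\mathcal C$ give $\min_{x\in\mathcal C}\max_{v\in\mathcal V}v\cdot\mathbf Gx\le0$. This min–max is 1-Lipschitz in $\mathbf G$. By Gordon's theorem [18] for compact subsets of two spheres, its mean is at least $\mathrm w(\mathcal V)-\mathrm w(\mathcal C)$.

We have $\mathrm w(\mathcal C)\le\sqrt{\gamma N}$. Given a standard Gaussian $\xi$, choose $v\in\mathcal V$ with $v_j$ a positive multiple of $\lambda_j\xi_j/(\lambda_j+\kappa)$ for $j\ge1$. The term $\xi_0v_0$ has mean zero, so

$$\mathrm w(\mathcal V)\ge\mathbb E\Big(\sum_{j=1}^J\frac{\lambda_j\xi_j^2}{\lambda_j+\kappa}\Big)^{1/2}\ge\sqrt{(\gamma+\eta)N-1}.$$

By concentration, $K_0>\kappa$ whp. Then (7) gives $\rho_N\le\gamma+2\eta+o(1)$.

**Part (c).** For a fixed unit vector $x$, the variables $Y_j=g_j\cdot x$ are independent standard normals. Markov's inequality gives

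$$\mathbb P\Big(\sum_{j\ge1}\lambda_jY_j^2\le\kappa Y_0^2,\ |Y_0|\le2\sqrt N\Big)\le\mathbb E\big[e^{Y_0^2/2};\,|Y_0|\le2\sqrt N\big]\prod_{j\ge1}\Big(1+\frac{\lambda_j}\kappa\Big)^{-1/2}.$$

The expectation is at most $2\sqrt N$. As $\kappa\to0$,

$$\sum_j\ln(1+\lambda_j/\kappa)=\int_\kappa^\infty\mathrm{df}(s)\,\frac{ds}s\sim a\,\mathrm{df}(\kappa).$$

Choose $\kappa$ with $\mathrm{df}(\kappa)=((P\ln4)/a+\eta)N$. Since $|g_0|\le2\sqrt N$ whp, a union bound over the $2^{PN}$ lines shows that $K_0>\kappa$ whp. Apply (7). ∎

### D.2 Proof of Theorem 5

Write $\gamma'_N=\gamma(R'_N)$. Because $R'$ is invariant under scaling, $\hat h\cdot h=|\hat h|^2=\chi|h|^2$. Given $h$, the variable $\chi$ has the law of $\max_{x\in R'\cap S^{N-1}}(u\cdot x)^2$ for a uniform unit vector $u$. Thus $\mathbb E\chi=\gamma'_N$, and $\mathrm{Var}\,\chi=O(1/N)$ by the Poincaré inequality on the sphere.

The conditional law of $\hat h$ is invariant under orthogonal maps that fix $h$. Consequently

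$$\mathbb E[\hat h\mid h]=\gamma'_Nh,\qquad\mathbb E[\hat h\hat h^\top\mid h]=p\,hh^\top+q\,|h|^2I,$$

where

$$q=\frac{\mathbb E(\chi-\chi^2)}{N-1},\qquad p=\mathbb E\chi^2-q=\gamma_N'^2+O(1/N).$$

With $v_0=0$ and $v_j=\sqrt{\lambda_j}f_j$, the excess risk is

$$\|f\|^2-2\gamma'_N\,g(v)\cdot w+p\,w^\top\Big(H+\frac{q\operatorname{tr}H}{p}I\Big)w .$$

Rescaling $w$ shows that its minimum over $R$ is within $O(\|f\|^2/N)$ of $\min_R\mathcal E$, computed at the noise level $\tilde\tau=\tau+q\operatorname{tr}H/p$. We have $Nq\to\gamma'(1-\gamma')$ and $\operatorname{tr}H/N\to\tau+\Lambda$ in probability. Hence

$$\tilde\tau\to\tau_*=\frac{\tau+(1-\gamma')\Lambda}{\gamma'}>0\quad\text{in probability}.$$

For fixed features, $\min_R\mathcal E$ increases with the noise level. Apply Theorems 2 and 4(a) at the levels $(1\pm\eta)\tau_*$, and let $\eta\to0$. This gives the value $(1+o_P(1))\,\mathcal L_f(\tau_*/(\gamma N))$. It has order $N^{-(b-1)/a}$ with $(b-1)/a<1$, so it absorbs the $O(1/N)$ error. ∎
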